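\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\orgs}{\mathcal{O}}
\newcommand{\coal}{\mathcal{C}}
\newcommand{\triples}{\mathcal{S}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\round}{\texttt{Round}}

\begin{document}

\title{Hardness of non-monetary fair scheduling---a queueing approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study organizations that pool identical machines and process their jobs greedily. Skowron and Rzadca call a schedule fair if it keeps the utilities of the organizations as close as possible to their Shapley values. For their strategy-proof utility function they showed that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial algorithm approximates a fair schedule with relative error $\frac12-\epsilon$.

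We give a simpler proof of this theorem. In our reduction the value of a coalition does not depend on the scheduling policy. It is given by the length of a single queue, and the two Shapley values that matter have an exact formula. The proof raises the bound to $1-\epsilon$. As in the original reduction, each organization owns one machine and numbers are written in binary. The same construction shows that calculating the Shapley values exactly is NP-hard even for unit-size jobs.

We also give a short proof of their result that, for sequential jobs on identical machines, greedy schedules achieve at least $\frac34$ of the optimal resource utilization.
\end{abstract}

\bigskip
\centerline{{\bf Keywords}: fair scheduling, Shapley value, inapproximability, greedy algorithms.}

\section{Introduction}

Organizations that share their machines need a rule for deciding whose jobs wait when the common pool is full. The usual rule, fair share~\cite{KL}, assigns each of them a fixed fraction of the resources. It ignores whether an organization offers its machines at the moments when others need them.

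Skowron and Rzadca~\cite{SR} proposed a rule based on the Shapley value~\cite{Shapley}. The value of a coalition is the total utility its members would obtain on their own machines, and each organization should receive a utility close to its Shapley value, called its \emph{contribution}. Their main complexity result is that a fair schedule cannot be approximated in polynomial time with relative error $\frac12-\epsilon$, unless $\mathrm{P}=\mathrm{NP}$~\cite[Theorem~5.3]{SR}. They also show that calculating a contribution is NP-hard~\cite[Theorem~5.1]{SR}. These results are the reason for using heuristics in later work on federated clouds~\cite{PR}. We know of no other proof of either of them.

The difficulty is that fairness is recursive. The value of a coalition comes from its fair schedule, which depends on the fair schedules of its subcoalitions. The reduction from \textsc{SubsetSum} in~\cite{SR} therefore has to control which organization has priority inside the subcoalitions. It uses a group of $\ell$ auxiliary organizations, $\ell^2+3$ batches of jobs, and four scales of large numbers that absorb the errors caused by smaller jobs.

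In this paper we avoid the recursion. Our jobs arrive in synchronized rounds, so that all greedy schedules of a coalition have the same value. The number of waiting jobs follows Lindley's recursion~\cite{Lindley}: if arrivals exceed the capacity by $d$, then $q$ becomes $(q+d)^+$, where $z^+=\max(z,0)$. Two opposite steps compute a maximum:
\begin{equation}\label{eq:max}
\bigl((q-d)^+ + d\bigr)^+=\max(q,d)\qquad\text{for } q\ge 0.
\end{equation}
Thus the queue can test a list of linear constraints on the coalition, and it ends up empty exactly when all of them hold.

Several ingredients are borrowed. From~\cite{SR} we keep the outline: a first batch sets a default priority, the hard instance may reverse it, and a last batch of long jobs turns priority into utility. That coalition values are independent of the policy for unit-size jobs is also observed there~\cite[Proposition~5.4]{SR}, where it serves to design a randomized approximation scheme. Reading a weighted number of solutions from a Shapley value is a standard technique for voting games~\cite{DP,MM}, and is used in~\cite{SR} too. The only result we use without proof is the NP-completeness of positive one-in-three satisfiability.

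\textbf{We obtain the following results}, all for sequential jobs on identical machines; the first two concern the strategy-proof utility of~\cite{SR}.
\begin{enumerate}
\item We give a simpler proof of the inapproximability theorem, with $1-\epsilon$ in place of $\frac12-\epsilon$ (Theorem~\ref{thm:main}). It uses two auxiliary organizations and three batches, and it examines a single fair decision of a single coalition. As in~\cite{SR}, job sizes are written in binary.
\item On the way, we show that calculating a contribution exactly is NP-hard even for unit-size jobs (Theorem~\ref{thm:contr}), a case whose complexity is left open in~\cite{SR}.
\item Independently, we prove the $\frac34$ bound on the resource utilization of greedy algorithms~\cite[Theorem~6.2]{SR} without dividing the schedule into blocks (Theorem~\ref{thm:util}).
\end{enumerate}

\section{Preliminaries}

We use the model of~\cite{SR}. We write $[\Phi]$ for $1$ if the statement $\Phi$ is true and for $0$ otherwise.\medskip

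\textbf{Organizations and jobs}. There is a set $\orgs$ of $N$ organizations, each with some identical machines and a list of jobs. A job has an integer release time $r\ge0$ and an integer size $p\ge1$, both written in binary. It is started at an integer time $s\ge r$ and then occupies one machine in the \emph{slots} $s,\dots,s+p-1$, where slot $\tau$ is the interval $[\tau,\tau+1)$.\medskip

\textbf{Coalitions and schedules}. A \emph{coalition} $\coal\subseteq\orgs$ runs the jobs of its members on the machines of its members; $\orgs$ is the \emph{grand coalition}. A schedule is \emph{greedy} if no machine is idle while a released job waits. It is \emph{feasible} if it is greedy and starts the jobs of each organization in the order of their arrival.\medskip

\textbf{Utilities}. The strategy-proof utility $\psi^{(u)}(\sigma,t)$ of organization $u$ in schedule $\sigma$ at time $t$ is a sum over the units of its jobs: a unit processed in slot $\tau<t$ is worth $t-\tau$, and other units are worth nothing~\cite[Equation~3]{SR}. The \emph{value} of a schedule is the sum of the utilities. A job completed by time $t$ is worth exactly $p(s-r)$ less than if it had been started on release. We call $p(s-r)$ the \emph{delay cost} of the job.

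\section{Fairness and the Shapley value}

For a function $f$ on coalitions, the Shapley value of $u$ is
\begin{equation}\label{eq:shapley}
\Sh_u(f)=\sum_{\coal\subseteq\orgs\setminus\{u\}}\frac{|\coal|!\,(N-1-|\coal|)!}{N!}\bigl(f(\coal\cup\{u\})-f(\coal)\bigr).
\end{equation}
This is the expected change of $f$ caused by $u$ when the organizations join in a uniformly random order. It is linear in $f$.

Fair schedules are defined by induction on the number of organizations. Fix a fair schedule for every $\coal\subsetneq\orgs$, and let $v_t(\coal)$ be its value at time $t$. Given a feasible schedule $\sigma$ of $\orgs$, let $v_t(\orgs)$ be the value of $\sigma$. The \emph{contribution} of $u$ is $\phi^{(u)}(\sigma,t)=\Sh_u(v_t)$. On a fixed instance, Definitions~3.1 and~3.2 of~\cite{SR}, with the Manhattan metric used there, read as follows.

\begin{definition}\label{def:fair}
Start with all feasible schedules. For $t=0,1,2,\dots$ in turn, keep those of the remaining schedules that minimize $\|\vec\phi(\sigma,t)-\vec\psi(\sigma,t)\|_1$. A schedule is \emph{fair} if it is never discarded.
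\end{definition}

\section{Hardness of fair scheduling with strategy-proof utility}

We reduce from \textsc{Positive 1-in-3 Sat}, which is NP-complete~\cite{Schaefer}, \cite[problem LO4]{GJ}. An instance is a family $\triples$ of $k\ge1$ three-element sets, called \emph{triples}; let $V$ be their union and $n=|V|$. The question is whether some $X\subseteq V$ contains exactly one element of each triple.

Call $X\subseteq V$ \emph{balanced} if it meets all triples in the same number of elements, that is, if
\[
F(X)=\max_{A,B\in\triples}\bigl(|X\cap A|-|X\cap B|\bigr)
\]
is zero. The sets $\emptyset$ and $V$ are balanced, and so is the complement of a balanced set. Any other balanced set meets the triples in one or in two elements, so it is a solution or the complement of a solution. Therefore the numbers
\[
Z=\sum_{X\text{ balanced}}|X|!\,(n+1-|X|)!\qquad\text{and}\qquad Z_0=(n+1)!+n!
\]
satisfy
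\begin{equation}\label{eq:Z}
Z=Z_0\ \text{ for a ``no'' instance},\qquad Z\ge Z_0+2\ \text{ for a ``yes'' instance}.
\end{equation}

We take $\orgs=V\cup\{a,b\}$, so $N=n+2$, and give each organization one machine. The first two batches of jobs depend on integers $K\ge0$ and $R\ge1$, chosen later. Intuitively, the second batch writes $Z$ into the contributions of $a$ and $b$, and the first batch shifts these contributions by a known amount.\medskip

\textbf{First batch} (omitted if $K=0$). At time $0$, every organization except $b$ releases a job of size $2$. At time $1$, organization $a$ releases a job of size $K$.\medskip

\textbf{Second batch}. This batch consists of $2k^2+1$ rounds, held every $R$ time units from time $K+2$. In $\round(A,B)$, each organization $u$ releases $1+[u\in A]-[u\in B]$ jobs of size $R$. For each ordered pair $(A,B)$ of triples we hold $\round(B,A)$ and then $\round(A,B)$. The last round is $\round(\{b\},\{a\})$.\medskip

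Let $T=K+2+(2k^2+2)R$, and let $h(\coal)=[\,a\in\coal,\ b\notin\coal,\ \coal\cap V\text{ is balanced}\,]$.

\begin{proposition}\label{prop:cost}
In every feasible schedule of a coalition $\coal$, the two batches are completed by time $T$, with total delay cost
\[
w(\coal)=K\,[a\in\coal,\ b\notin\coal]+R^2\bigl(G(\coal\cap V)+[b\in\coal]-[a\in\coal]+h(\coal)\bigr),
\]
where $G$ is a function of $\coal\cap V$ alone. In the grand coalition none of these jobs waits.
\end{proposition}

\begin{proof}
In the first batch only the job of size $K$ can wait. It waits one time unit if $a\in\coal$ and $b\notin\coal$, and not otherwise. This gives the first term, and all machines are free at time $K+2$.

The jobs of the second batch have size $R$ and are released $R$ time units apart, so all $|\coal|$ machines are free again at the beginning of each round. Call the number of jobs left waiting in a round its \emph{backlog}. Each such job is delayed by a further $R$ time units, which costs $R^2$. Since $\round(A,B)$ brings $|\coal|+d$ jobs, where $d=|\coal\cap A|-|\coal\cap B|$, it changes the backlog from $q$ to $(q+d)^+$, whichever jobs are selected.

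Let $X=\coal\cap V$. Before the last round all backlogs depend only on $X$, and by~\eqref{eq:max} the final one of them is $F(X)$. The backlog of the last round is thus
\[
\bigl(F(X)+[b\in\coal]-[a\in\coal]\bigr)^+=F(X)+[b\in\coal]-[a\in\coal]+h(\coal).
\]
It is at most $|X|+[b\in\coal]\le|\coal|$, so these jobs all start $R$ time units later and finish at time $T$. The formula follows, with $G(X)$ equal to $F(X)$ plus the sum of the first $2k^2$ backlogs.

The grand coalition contains $b$ and has $d=0$ in every round, so no job waits there.
\end{proof}

\begin{proposition}\label{prop:shapley}
Let $D=R^2(1-Z/N!)-K/2$. Then $\Sh_a(w)=-D$ and $\Sh_b(w)=D$.
\end{proposition}

\begin{proof}
We go through the terms of $w$. Since $a$ precedes $b$ in half of the orders, the Shapley values of $a$ and $b$ for $[a\in\coal,\ b\notin\coal]$ are $\frac12$ and $-\frac12$. For $G(\coal\cap V)$ both are $0$. For $[b\in\coal]-[a\in\coal]$ they are $-1$ and $1$.

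Organization $a$ changes $h$ exactly when it joins a balanced set $X\subseteq V$, and the change is $+1$. So $\Sh_a(h)=Z/N!$ by~\eqref{eq:shapley}. Organization $b$ changes $h$ exactly when it joins $X\cup\{a\}$ with $X$ balanced, and the change is $-1$. This term has weight $(|X|+1)!\,(n-|X|)!/N!$, and replacing $X$ by $V\setminus X$ gives $\Sh_b(h)=-Z/N!$. The claim follows by linearity.
\end{proof}

For $t\ge T$, let $c_u(t)$ be the utility that $u$ obtains from the two batches when none of its jobs waits, as happens in the grand coalition. By Proposition~\ref{prop:cost}, the part of $v_t(\coal)$ that comes from these batches is $\sum_{u\in\coal}c_u(t)-w(\coal)$. Its Shapley value is $c_u(t)-\Sh_u(w)$. Hence, at every time $t\ge T$,
\begin{equation}\label{eq:deficit}
\text{the two batches add $D$ to $\phi^{(a)}-\psi^{(a)}$ and $-D$ to $\phi^{(b)}-\psi^{(b)}$.}
\end{equation}

\begin{theorem}\label{thm:contr}
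It is NP-hard to calculate exactly the contribution of a given organization at a given time, even if all jobs are unit-size and each organization owns one machine.
\end{theorem}

\begin{proof}
Take $K=0$ and $R=1$. The contribution of $a$ at time $T$ is $c_a(T)+1-Z/N!$. As $c_a(T)$ is easy to compute, the contribution gives $Z$, which decides the instance by~\eqref{eq:Z}.
\end{proof}

We turn to the main result. Approximation is measured as in~\cite[Definition~5.2]{SR}.

\begin{definition}
A schedule $\sigma$ is an \emph{$\alpha$-approximation} at time $t$ if some fair schedule $\sigma^*$ satisfies
$\|\vec\psi(\sigma,t)-\vec\psi(\sigma^*,t)\|_1\le\alpha\,\|\vec\psi(\sigma^*,t)\|_1$.
\end{definition}

\begin{theorem}\label{thm:main}
Fix $0<\epsilon<1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial algorithm, given an instance and a time $t$ in binary, finds a $(1-\epsilon)$-approximation at time $t$. This holds even if each organization owns one machine, the algorithm knows all jobs in advance, and its output need not be greedy.
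\end{theorem}

\begin{proof}
The idea is to make the sign of $D$ encode the answer, and then to let $a$ and $b$ compete for all the machines. We set
\[
R=N!,\qquad K=2R\,(R-Z_0-1),\qquad L=\lceil 8/\epsilon\rceil\, T .
\]
Here $K>0$, because $R=(n+1)Z_0$. We get $D=R\,(Z_0+1-Z)$. By~\eqref{eq:Z}, $D=R$ for a ``no'' instance and $D\le-R$ for a ``yes'' instance. In both cases $|D|>N$.

We add a third batch: at time $T$, each of $a$ and $b$ releases $N$ jobs of size $L$. The whole instance has $O(Nk^2)$ jobs and numbers of polynomial length, and it is constructed in polynomial time.\medskip

\emph{The fair decision.} No job of the grand coalition waits before time $T$. So all its feasible schedules have the same utilities and contributions at times $t\le T$, and none of them is discarded at these times. At time $T$, a feasible schedule starts $x$ jobs of $a$ and $N-x$ jobs of $b$, where any $x\in\{0,\dots,N\}$ is possible.

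Consider time $T+1$. The third batch adds $g(\coal)$ to the value of $\coal$, where $g(\coal)=|\coal|$ if $\coal$ contains $a$ or $b$, and $g(\coal)=0$ otherwise. Thus no contribution depends on $x$, and neither do the utilities of the organizations from $V$. By~\eqref{eq:deficit},
\[
\phi^{(a)}-\psi^{(a)}=D+\Sh_a(g)-x,\qquad
\phi^{(b)}-\psi^{(b)}=-D+\Sh_b(g)-(N-x).
\]
An organization joining a coalition raises $g$ by an amount in $[0,N]$, so $\Sh_a(g),\Sh_b(g)\in[0,N]$. Since $|D|>N$, the first difference has the sign of $D$ and the second has the opposite sign. Therefore, as a function of $x$,
\[
\|\vec\phi-\vec\psi\|_1=\mathrm{const}-2x\operatorname{sgn}(D).
\]
Every fair schedule thus gives all $N$ machines to one organization, the \emph{winner}. The winner is $a$ for a ``no'' instance and $b$ for a ``yes'' instance.\medskip

\emph{The gap.} Let $t=T+L$. In a fair schedule, the third batch is worth $U=NL(L+1)/2$ at time $t$, and all of it goes to the winner. The first two batches consist of at most $NT$ units, each worth at most $t\le2L$. Their total worth $E$ therefore satisfies $2E\le4NTL\le\epsilon NL^2/2<\epsilon U$.

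The utility of the winner exceeds that of its competitor by at least $U-E$. A $(1-\epsilon)$-approximation changes the utilities by a total of at most
\[
(1-\epsilon)(U+E)\le U+E-\epsilon U<U-E .
\]
So the winner is still ahead in the approximate schedule. Comparing the utilities of $a$ and $b$ in this schedule decides \textsc{Positive 1-in-3 Sat}.
\end{proof}

The proof does not depend on the details of Definition~\ref{def:fair}. In~\cite{SR} the minimum is taken over on-line algorithms. This changes nothing, since $x=N$ and $x=0$ are obtained by always preferring $a$ and always preferring $b$. That paper also works with the rule that serves the waiting organization with the largest $\phi-\psi$. By~\eqref{eq:deficit} and $|D|>N$, this rule selects the same winner.

\section{Resource utilization of greedy schedules}

Fair schedules are greedy, and this alone limits the capacity they can waste. Let $\sigma$ be a greedy schedule on $m$ identical machines, and let $\sigma^*$ be any schedule of the same jobs on these machines. Let $W(t)$ and $W^*(t)$ be the numbers of units they process before time $t$. The following theorem is due to Skowron and Rzadca~\cite[Theorem~6.2]{SR}, who also show that it is tight. The same constant appears for list scheduling in early work maximization; see~\cite{EW}. We keep the quadratic inequality that closes the original proof, and replace its accounting between time blocks by one weighted sum.

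\begin{theorem}\label{thm:util}
$W(t)\ge\frac34W^*(t)$ for every time $t$.
\end{theorem}

\begin{proof}
Suppose that $t$ is the first time with $4W(t)<3W^*(t)$. Let $y_\tau$ be the fraction of the machines that are busy in $\sigma$ in slot $\tau$. For each $\theta<t$, the choice of $t$ gives $4(W(t)-W(\theta))<3(W^*(t)-W^*(\theta))\le3m(t-\theta)$, that is,
\begin{equation}\label{eq:suffix}
\sum_{\theta\le\tau<t}(3-4y_\tau)>0 .
\end{equation}

Call a job \emph{open} if $\sigma$ does not complete it by time $t$, and let $mx_\tau$ be the number of open jobs released at or before $\tau$. Jobs wait only in slots with $y_\tau=1$, so $x_\tau\le y_\tau$ in all other slots $\tau<t$. At time $t$, schedule $\sigma^*$ can be ahead of $\sigma$ only on open jobs, and on each of them by at most the time it has waited in $\sigma$. Hence
\begin{equation}\label{eq:loss}
W^*(t)-W(t)\le m\sum_{\tau<t}[y_\tau=1]\,x_\tau .
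\end{equation}

The weights $\mu_\tau=(3x_\tau-1)^+$ are nonnegative and nondecreasing. So $\sum_{\tau<t}\mu_\tau(3-4y_\tau)$ is a nonnegative combination of the sums in~\eqref{eq:suffix}, and is itself nonnegative. Moreover, every slot $\tau<t$ satisfies
\[
3\,[y_\tau=1]\,x_\tau+\mu_\tau(3-4y_\tau)\le y_\tau .
\]
For $y_\tau=1$ this says $3x_\tau-\mu_\tau\le1$. For $y_\tau<1$ the left side is positive only if $\mu_\tau>0$ and $y_\tau<\frac34$, and then it is at most $(3y_\tau-1)(3-4y_\tau)=y_\tau-3(2y_\tau-1)^2$. Summing over $\tau<t$ and using~\eqref{eq:loss}, we get $3(W^*(t)-W(t))\le W(t)$, a contradiction.
\end{proof}

\section{Conclusions}

Fair scheduling with the strategy-proof utility is hard even when the values of all coalitions are independent of the scheduling policy. On such instances the proof reduces to one queue recursion, one Shapley value calculation and one scheduling decision.

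If non-greedy outputs are allowed, the bound $1-\epsilon$ is the best possible, because a schedule that starts nothing before time $t$ is a $1$-approximation. We have not determined the best ratio for greedy outputs. For unit-size jobs, we have shown hardness only for calculating contributions. Theorem~\ref{thm:main} uses exponentially long jobs, so it does not settle the complexity of finding an exactly fair schedule in that case.

\end{document}
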